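# False Discovery Control for Accelerated A/B/n Testing under time-varying signals

Claude

*Autonomous unpublished manuscript*

[Jin and Pekelis, 2018] described an A/B/n testing system in which a bandit moves traffic between variations and an mSPRT supplies always-valid p-values. Each variation is compared with the control only within epochs of fixed allocation, which removes the bias caused by symmetric time variation. The stated aim of the system is to control the false discovery rate (FDR). Its theory, however, covers one comparison at a time, and the FDR is only simulated.

The difficulty with many comparisons is that variations served in the same epoch share control data, and the bandit decides from the data which variations those are. The guarantees we know of for always-valid p-values under a bandit either assume independent comparisons or treat the dependence as arbitrary.

This paper determines, up to constant factors, the correction that the Benjamini–Hochberg procedure (BH) needs in such a system. With $K$ variations,

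1. under an unrestricted bandit, dividing the level by a factor of order $\sqrt{\log\log K}$ is sufficient and also necessary, so no fixed level works for all $K$, and
2. the dependence on $K$ disappears if the control keeps a fixed fraction of the traffic, or receives $\log K$ times the traffic of any single variation. We find the sharp rate in every intermediate case.

The main tool is a Simes inequality for test martingales whose correlations are nonnegative but chosen adaptively. The upper bounds hold in finite samples and at all times simultaneously. They use neither the time variation nor the allocation probabilities, and one version covers conversion data with no normal approximation.

## 1 Concurrent Controls and Bandit-Driven Dependence

Label the control $0$ and the variations $1,\dots,K$. Before epoch $k$, a possibly randomized policy looks at the past and chooses a number $n_{k,a}\ge0$ of visitors for each arm. Our main model is the large-sample one behind the mSPRT. Given the past, the epoch means of the arms that receive traffic are independent, with

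$$\bar Y_{k,a}\sim N(\theta_a+f_k,\;1/n_{k,a}).$$

The common shift $f_k$ is unknown, unrestricted, and may depend on the past. Variation $a$ is **null** if $\theta_a=\theta_0$.

Each variation has a likelihood ratio $\Lambda_a(k)$, with $\Lambda_a(0)=1$, and an always-valid p-value $p_a(k)=1/\max_{j\le k}\Lambda_a(j)$. BH at level $\alpha\in(0,1)$ finds the largest $R$ such that at least $R$ p-values are at most $\alpha R/K$, and rejects those [Benjamini and Hochberg, 1995]. Let $\mathrm{FDP}_k$ be the fraction of rejections after epoch $k$ that are null, or zero if there are none. The FDR is its expectation at the time the experiment is stopped.

Variations served together rise and fall with the control's noise, while variations served in different epochs do not. The correlation within an epoch is never negative, which usually suggests that BH is safe. But an always-valid p-value remembers its best moment. A policy that chooses when each variation is exposed to the shared noise can arrange for favorable noise to arrive before a rejection threshold is reached, and unfavorable noise after.

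With a fixed design, one-sided z-tests against a common control satisfy the positive dependence condition of [Benjamini and Yekutieli, 2001], under which BH is valid. That paper also gives a correction of order $\log K$ for arbitrary dependence, which [Johari et al., 2015] and [Xu et al., 2021] use for dependent always-valid p-values. For independent arms and a known baseline, [Jamieson and Jain, 2018] bound the FDR by $O(\alpha\log(1/\alpha))$ under any bandit. [Su, 2018] gives the sharp form $\alpha+\alpha\log(1/\alpha)$. We borrow Su's reduction of FDR to a Simes inequality, and the use of non-null hypotheses to attain the logarithm.

Applying BH to the current values $1/\Lambda_a(k)$ is valid under any dependence [Wang and Ramdas, 2022], but it can withdraw discoveries. [Tavyrikov et al., 2025] argue for running maxima and show that BH on them can exceed its level. The closest work we know is [arXiv:2612.26661], which studies Simes and BH corrections for e-processes known only to share a filtration. Our upper bounds use the sign and size of the correlation that a control creates. Our lower bound is attained by the mSPRT on ordinary Gaussian data, with only the allocation chosen adversarially.

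## 2 False Discovery Rate of the Epoch mSPRT

Let $v_{k,a}=n_{k,a}n_{k,0}/(n_{k,a}+n_{k,0})$, and skip the epochs in which either count is zero. The stratified estimator and its mixture likelihood ratio are

$$V_a=\sum_k v_{k,a},\qquad T_a=\sum_k\frac{v_{k,a}}{V_a}(\bar Y_{k,a}-\bar Y_{k,0}),\qquad \Lambda_a=\int e^{\theta V_aT_a-\theta^2V_a/2}\,dF(\theta),$$

where $F$ is any mixing distribution, one-sided or two-sided. Precision weights are standard in adaptive trials [Jennison and Turnbull, 2001], and they make $\Lambda_a$ an exact martingale under the null. Suppose that a variation's traffic ratio to the control is the same in every epoch in which it is served. Then $T_a$ and $\Lambda_a$ are the statistics of [Jin and Pekelis, 2018] with known variance. This is the case in our lower bound.

We measure how well a policy protects the control by an integer $r\ge0$ and a number $b\in[1,\infty]$. A policy is of **class $(r,b)$** if in every epoch

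$$n_{k,0}\ge r\max_{a\ge1}n_{k,a}\qquad\text{and}\qquad n_{k,0}\ge\frac1b\sum_{a\ge1}n_{k,a}.$$

Every policy is of class $(0,\infty)$. Put

$$B=\min(K,b),\qquad N=\frac{\log B}{1+r},\qquad \kappa=\sqrt{\log(e+N)},$$

and let $\ell(z)=z\log(e/z)$ for $z\le1$ and $\ell(z)=1$ for $z>1$.

> **Theorem 1.** There is a universal constant $C$ such that, for every $F$, every policy of class $(r,b)$, all arm effects and all symmetric time variation,
> $$\mathbb P\Big(\sup_k\mathrm{FDP}_k>x\Big)\le\frac{C\alpha\kappa}{x}\quad\text{for all }x>0,\qquad\quad \mathbb E\sup_k\mathrm{FDP}_k\le\ell(C\alpha\kappa).$$

The proof counts the null variations that reach each threshold by stopping their likelihood ratios there. Because the correlations are nonnegative, each stopped sum has smaller quadratic variation than the full sum, which gives Gaussian tails. Only about $\log B$ thresholds feel the shared noise, and groups of about $1+r$ neighboring thresholds move together. A maximum over roughly $N$ Gaussian tails remains.

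Counts of martingales reaching one threshold were studied by [Aldous and Shkolnikov, 2013]. The square root of a logarithm arises in a similar way in maximal inequalities for martingale transforms, see [Karagulyan, 2020].

For conversion data, neither the normal approximation nor a shift that is constant within epochs is needed. Let visitor $t$ convert independently with probability $\mu_a(t)$ when sent to arm $a$, for example $\mu_a(t)=\theta_a+f(t)$. These probabilities are arbitrary but are fixed before the epoch's assignments. Variation $a$ is null if $\mu_a\equiv\mu_0$. Given the past and these probabilities, assume that assignments are exchangeable within each epoch. Independent assignment with unknown probabilities is one example.

If arms $a$ and $0$ have $x_a$ and $x_0$ conversions in epoch $k$, set

$$g_{k,a}(\theta)=\frac{e^{\theta x_a}}{c_\theta(x_a+x_0)},\qquad \Lambda_a=\int\prod_k g_{k,a}(\theta)\,dF(\theta).$$

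Here $c_\theta(s)=\mathbb Ee^{\theta H_s}$, and $H_s$ counts the converters in a random sample of $n_{k,a}$ out of $n_{k,a}+n_{k,0}$ visitors, $s$ of whom convert. This is the classical conditional likelihood ratio for a log odds ratio, see [Wald, 1947] and [Hao et al., 2023].

> **Theorem 2.** Suppose that at most $B$ variations receive traffic in any one epoch, which always holds with $B=K$. Then both bounds of Theorem 1 hold for conversion data, with $\kappa=\sqrt{\log(e+\log B)}$.

## 3 Performance Under a Worst-Case Bandit Policy

A factor that grows this slowly is out of reach of simulation, so we prove that it occurs. We return to the Gaussian model. The policy gives equal traffic to all variations it serves in an epoch, and the signal is constant in time. The failure therefore comes from allocation and stratification alone.

> **Theorem 3.** Let $F$ be any mixing distribution other than the point mass at zero.
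>
> (i) There are $c,N_0>0$, depending only on $F$, with the following property. If $N\ge N_0$ and $\log(1/\alpha)\le N^{1/20}$, then some policy of class $(r,b)$, arm effects and stopping time give $\mathrm{FDR}\ge c\,\ell(\alpha\kappa)$.
>
> (ii) For each $q<1$ there is $C_q$, depending only on $q$ and $F$, with the following property. If $\alpha\kappa\ge C_q$ and every variation is null, then some policy of class $(r,b)$ and stopping time give $\mathrm{FDR}>q$.

The policy runs a binary search over thresholds for $d\asymp\log N$ rounds. In each round it brings a fraction $d^{-1/2}$ of the evidence up to the middle threshold, and then exposes those variations to shared control noise. If the noise is favorable, the search moves up and the gain is reused. If not, the search moves down, to thresholds those variations have already passed. The total likelihood ratio stays of constant order, while the count at the final threshold is inflated by $\sqrt d$.

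Two familiar ideas are combined here: bisection against threshold rules [Littlestone, 1988], and the $\sqrt d$ variation of a bounded martingale [Mertens and Zamir, 1977].

> **Corollary 1.** Fix such an $F$ and a target $q\in(0,1)$. Let $\alpha_q$ be the supremum of the levels at which BH has FDR at most $q$ for all policies of class $(r,b)$, arm effects, time variation and stopping times. Then, uniformly in $K$, $r$ and $b$,
> $$\alpha_q\asymp\left[\log\left(e+\frac{\log\min(K,b)}{1+r}\right)\right]^{-1/2}.$$

So a level that does not depend on $K$ is available exactly when $\log\min(K,b)=O(1+r)$. In particular, a platform that reserves a fixed fraction of traffic for the control can let the bandit do anything with the rest. With no reserve, the correction raises the threshold for $\log\Lambda_a$ by $\frac12\log\log\log K+O(1)$.

These results give rates, and their constants are not optimized for practical use. The policy in Theorem 3 is adversarial, and we do not claim that lil'UCB behaves like it. The lower bound is proved only for the Gaussian model.

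## References

[Aldous and Shkolnikov, 2013] Aldous, D. and Shkolnikov, M. (2013). Fluctuations of martingales and winning probabilities of game contestants. Electronic Journal of Probability, 18.

[arXiv:2612.26661] E-processes in a common filtration: a dependence structure for merging p-values (2026). ArXiv e-prints.

[Benjamini and Hochberg, 1995] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. Journal of the Royal Statistical Society B, 57(1):289–300.

[Benjamini and Yekutieli, 2001] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. The Annals of Statistics, 29(4):1165–1188.

[Bercu and Touati, 2008] Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. The Annals of Applied Probability, 18(5):1848–1869.

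[Hao et al., 2023] Hao, Y., Grünwald, P., Lardy, T., Long, L., and Adams, R. (2023). E-values for k-sample tests with exponential families. arXiv:2303.00471.

[Jamieson and Jain, 2018] Jamieson, K. and Jain, L. (2018). A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.

[Jennison and Turnbull, 2001] Jennison, C. and Turnbull, B. W. (2001). Group sequential tests with outcome-dependent treatment assignment. Sequential Analysis, 20(4):209–234.

[Jin and Pekelis, 2018] Jin, J. and Pekelis, L. (2018). Acceleration of A/B/n testing under time-varying signals. Manuscript.

[Joag-Dev and Proschan, 1983] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. The Annals of Statistics, 11(1):286–295.

[Johari et al., 2015] Johari, R., Pekelis, L., and Walsh, D. J. (2015). Always valid inference: bringing sequential analysis to A/B testing. arXiv:1512.04922.

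[Karagulyan, 2020] Karagulyan, G. A. (2020). On systems of non-overlapping Haar polynomials. Arkiv för Matematik, 58(1):121–131.

[Littlestone, 1988] Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. Machine Learning, 2:285–318.

[Mertens and Zamir, 1977] Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. Israel Journal of Mathematics, 27:252–276.

[Revuz and Yor, 1999] Revuz, D. and Yor, M. (1999). Continuous Martingales and Brownian Motion. Springer, third edition.

[Su, 2018] Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

[Tavyrikov et al., 2025] Tavyrikov, Y., Goeman, J. J., and de Heide, R. (2025). Carefree multiple testing with e-processes. arXiv:2501.19360.

[Wald, 1947] Wald, A. (1947). Sequential Analysis. Wiley.

[Wang and Ramdas, 2022] Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. Journal of the Royal Statistical Society B, 84(3):822–852.

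[Xu et al., 2021] Xu, Z., Wang, R., and Ramdas, A. (2021). A unified framework for bandit multiple testing. arXiv:2107.07322.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. They are universal in the proofs of Theorems 1 and 2, and depend only on $F$ in the proof of Theorem 3.

For a finite family of nonnegative processes $X_a$, define

$$\nu(y)=\#\{a: X_a(t)\ge y\text{ for some }t\},\qquad W=\sup_{y>0}\,y\,\nu(y).$$

Take $X_a=\alpha\Lambda_a/K$, with $a$ ranging over the null variations. If BH makes $R\ge1$ rejections, each rejected null has reached $X_a\ge1/R$. Hence $\sup_k\mathrm{FDP}_k\le\min(1,W)$. Since $\int_0^1\min(1,z/x)\,dx=\ell(z)$, Theorems 1 and 2 follow from

$$\mathbb P(W>x)\le C\alpha\kappa/x.\tag{1}$$

We make three reductions.

1. $W$ is proportional to $\alpha$, so it suffices to treat $x=1$ and all $\alpha>0$.
2. Split $F$, without renormalizing, into its parts on $[0,\infty)$ and $(-\infty,0)$. The corresponding statistics satisfy $W\le2W^++2W^-$. The two cases are mirror images, so we may assume that $F$ is a nonzero measure on $[0,\infty)$ of mass at most one.
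3. $W$ is the increasing limit of the statistics obtained by truncating $F$, so we may assume bounded support.

### Proof of Theorem 1

We use three standard facts about a continuous local martingale $M$ started at zero [Revuz and Yor, 1999]:

$$\mathbb P(\sup M\ge x)\le\frac{\mathbb E\langle M\rangle_\infty}{x^2},\qquad \mathbb P(\sup M\ge x,\ \langle M\rangle_\infty\le v)\le e^{-x^2/2v},\qquad \mathbb E\sup M^4\le C\,\mathbb E\langle M\rangle_\infty^2.\tag{2}$$

**Proposition 1.** Let $X_a=X_a(0)+S_a+P_a$ be finitely many positive processes with deterministic initial values and $\sum_aX_a(0)\le\alpha$. Let the shared parts $S_a$ and private parts $P_a$ be continuous local martingales started at zero, and let $d\langle X_a\rangle=q_a\,dt$. Suppose that, for constants $\rho\le1\le B$:

(a) each $P_a$ is orthogonal to every other private part and to every shared part;

(b) every covariation $\langle S_a,S_{a'}\rangle$ is nondecreasing;

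(c) $d\langle S_a\rangle=\rho_aq_a\,dt$, where $\rho_a(t)\le\rho$ and $\sum_a\rho_a(t)\le B$.

Then $\mathbb P(W>1)\le C\alpha\kappa$, where $\kappa=\sqrt{\log(e+\rho\log B)}$.

**Proof.** Put $\varepsilon=1/(40\kappa)$. We may assume $\alpha<\varepsilon$, since the claim is otherwise trivial.

*Stopping.* Let $Z=\sum_aX_a$, and let $\sigma$ be the first time that $Z=\varepsilon$ or $\langle Z\rangle=\varepsilon^2$. From now on all processes are stopped at $\sigma$. Then $Z$ is a martingale with values in $[0,\varepsilon]$, so

$$Z_0^2+\mathbb E\langle Z\rangle_\infty=\mathbb EZ_\infty^2\le\varepsilon\alpha.\tag{3}$$

The inequalities of Ville and Markov give $\mathbb P(\sigma<\infty)\le2\alpha/\varepsilon=80\alpha\kappa$. We show that $\mathbb P(W>1,\sigma=\infty)\le C\alpha$.

For $l\ge1$ let $y_l=e^{-l}$, and let $\tau_{a,l}$ be the first time that $X_a\ge y_l$. Write

$$Z^l_t=\sum_aX_a(t\wedge\tau_{a,l})=Z_0+S^l_t+P^l_t,$$

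where $S^l$ and $P^l$ are the sums of the stopped shared and private parts. By (a) and (b), stopping individual terms only removes nonnegative terms from the quadratic variation. Thus

$$\langle S^l\rangle\le\langle Z^l\rangle\le\langle Z\rangle\le\varepsilon^2.\tag{4}$$

On $\{W>1,\sigma=\infty\}$ there is $y<\varepsilon$ with $y\nu(y)>1$. Choosing $l$ with $y_l\le y<ey_l$ gives $\sup Z^l\ge y_l\nu(y_l)>1/e$. So for some $l$, either $\sup P^l\ge0.1$ or $\sup S^l\ge0.2$.

For any set $E$ of indices, the shared parts in $E$ together accumulate quadratic variation at rate at most

$$\Big(\sum_{a\in E}\sqrt{\rho_aq_a}\Big)^2\le\min\Big\{B\sum_{a\in E}q_a,\ \ \rho\,\varepsilon\sum_{a\in E}\frac{q_a}{X_a}\Big\}.\tag{5}$$

Both bounds follow from Cauchy–Schwarz and (c), and the second also uses $Z\le\varepsilon$.

*Private parts and low levels.* The argument for (3) gives $\mathbb E\langle X_a\rangle_{\tau_{a,l}}\le y_lX_a(0)$. By (a) and (5), $\mathbb E\langle P^l\rangle_\infty\le\alpha y_l$ and $\mathbb E\langle S^l\rangle_\infty\le B\alpha y_l$. With $m=\lceil\log B\rceil+1$, the first bound in (2) gives

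$$\sum_{l\ge1}\mathbb P(\sup P^l\ge0.1)+\sum_{l>m}\mathbb P(\sup S^l\ge0.2)\le C\alpha.$$

It remains to control $S^1,\dots,S^m$.

*One level.* By (2), (3) and (4), $S^l$ reaches $0.05$ with probability at most $400\varepsilon\alpha$. From there it gains another $0.05$ with conditional probability at most $e^{-1/(800\varepsilon^2)}=e^{-2\kappa^2}$. Hence

$$\mathbb P(\sup S^l\ge0.1)\le C\alpha e^{-2\kappa^2}.\tag{6}$$

*Two levels.* Let $l'=l+h$ with $h\ge1$. We claim that

$$\mathbb E\sup_t|S^l_t-S^{l'}_t|^4\le C\alpha(\rho h)^2.\tag{7}$$

By (5), $\langle S^l-S^{l'}\rangle\le\rho\varepsilon A$, where

$$A_t=\sum_a\int_0^t\mathbf 1\{\tau_{a,l'}<s\le\tau_{a,l}\}\,\frac{q_a(s)}{X_a(s)}\,ds.$$

Let $\Psi_a$ equal $2hX_a$ before $\tau_{a,l'}$, equal $2X_a\log(y_l/X_a)$ on $[\tau_{a,l'},\tau_{a,l})$, and equal $0$ from $\tau_{a,l}$ on. This process is continuous and nonnegative. Put $\Psi=\sum_a\Psi_a$.

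By Itô's formula, $\Psi+A$ is a nonnegative local martingale. Therefore $\mathbb E(A_\infty-A_t\mid\mathcal F_t)\le\Psi_t$, and $\mathbb EA_\infty\le\Psi_0\le2h\alpha$. Since $2x\log(y_{l'}/x)\le y_{l'}$ for all $x>0$, we also have

$$\Psi_t\le2h\varepsilon+y_{l'}\nu(y_{l'})\le2h\varepsilon+Z^{l'}_\infty.$$

Consequently

$$\mathbb EA_\infty^2=2\,\mathbb E\!\int(A_\infty-A_t)\,dA_t\le2\,\mathbb E\!\int\Psi_t\,dA_t\le8h^2\varepsilon\alpha+\tfrac12\mathbb EA_\infty^2+2\,\mathbb E(Z^{l'}_\infty)^2.$$

By (3) and (4), $\mathbb E(Z^{l'}_\infty)^2\le\varepsilon\alpha$. Apply the display with $A$ capped at a constant, rearrange, and let the cap grow. This gives $\mathbb EA_\infty^2\le20h^2\varepsilon\alpha$, and the last bound in (2) proves (7).

*All levels.* Let $H$ be the largest power of two not exceeding $\max\{1,\,m/(1+\rho m)^2\}$. Cover $\{1,\dots,m\}$ by blocks of $H$ consecutive levels. The number of blocks is at most

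$$2m/H\le4(1+\rho m)^2\le Ce^{2\kappa^2}.$$

By (6), the probability that $\sup S^{l_0}\ge0.1$ at the first level $l_0$ of some block is at most $C\alpha$. If $H=1$ we are done.

Otherwise, within a block, $S^l-S^{l_0}$ is a sum of at most one increment of each dyadic length $2^j<H$. There are at most $H2^{-j}$ candidates for the increment of length $2^j$. By (7),

$$\Big\|\max_{l\text{ in block}}\sup_t|S^l_t-S^{l_0}_t|\Big\|_4\le\sum_{2^j<H}\big(H2^{-j}\cdot C\alpha\rho^24^j\big)^{1/4}\le C(\alpha\rho^2H^2)^{1/4}.$$

So this maximum reaches $0.1$ in some block with probability at most $C\alpha\rho^2mH\le C\alpha$. □

To apply the proposition, add independent Brownian bridges so that the noise in $\bar Y_{k,a}$ is $(\beta_a(k)-\beta_a(k-1))/\sqrt{n_{k,a}}$, for independent Brownian motions $\beta_0,\dots,\beta_K$. On $(k-1,k]$ put $\rho_a=n_{k,a}/(n_{k,a}+n_{k,0})$, or $\rho_a=0$ if $v_{k,a}=0$. For a null variation, interpolate the statistics by

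$$dV_a=v_{k,a}\,dt,\qquad d(V_aT_a)=\sqrt{v_{k,a}}\,\big(\sqrt{1-\rho_a}\,d\beta_a-\sqrt{\rho_a}\,d\beta_0\big).$$

The shift $f_k$ has cancelled, and interpolation can only increase $W$. Itô's formula gives

$$dX_a=\sqrt{q_a}\,\big(\sqrt{1-\rho_a}\,d\beta_a-\sqrt{\rho_a}\,d\beta_0\big),\qquad \sqrt{q_a}=\frac{\alpha\sqrt{v_{k,a}}}{K}\int\theta\,e^{\theta V_aT_a-\theta^2V_a/2}\,dF(\theta)\ge0.$$

Take the $\beta_0$ term as the shared part. Then (a) and (b) hold. For a policy of class $(r,b)$ we have $\rho_a\le1/(1+r)$ and $\sum_a\rho_a\le\min(K,b)$, which is (c). This proves (1) and Theorem 1.

### Proof of Theorem 2

We reveal each epoch in three steps.

*First step.* Reveal the counts $n_{k,a}$, the visitors sent to each non-null variation, and every visitor's outcome. The remaining visitors have the same outcome law under the control and all null variations. By exchangeability they are now divided uniformly at random among those arms. So the conversion counts of those arms are multivariate hypergeometric, and each null $g_{k,a}(\theta)$ has conditional mean one.

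*Control step.* Reveal $x_0$.

*Private step.* Reveal everything else.

Within the epoch, define $X_a$ as the conditional expectation of its value at the end. It is a nonnegative martingale, and it does not move in the first step.

We can couple $H_s\le H_{s+1}\le H_s+1$. For $\theta\ge0$ this gives $c_\theta(s)\le c_\theta(s+1)\le e^\theta c_\theta(s)$. Thus $g_{k,a}(\theta)$ is nondecreasing in $x_a$ and nonincreasing in $x_0$. This has two consequences.

1. A larger $x_0$ makes each $x_a$ stochastically smaller. So in a control step, all the $X_a$ are nonincreasing functions of the single variable $x_0$.
2. In a private step, $X_a$ is a nondecreasing function of $x_a$, and the $x_a$ are again multivariate hypergeometric. Nondecreasing functions of distinct coordinates of such a vector have nonpositive covariance [Joag-Dev and Proschan, 1983].

Index the steps by $t$, and write $\mathbb E_{t-1}$ and $\mathrm{Var}_{t-1}$ for conditional moments. A supermartingale $Y$ with values in $[0,y]$ satisfies $\mathbb E_{t-1}(y-Y_t)^2\ge(y-Y_{t-1})^2+\mathrm{Var}_{t-1}Y_t$. Summing gives

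$$\sum_t\mathbb E\,\mathrm{Var}_{t-1}Y_t\le2yY_0.\tag{8}$$

Keep $\varepsilon$, $Z$, $y_l$, $\tau_{a,l}$ and $m$ from the previous proof, and assume $\alpha<\varepsilon$. Now let $\sigma$ be the first step with $Z>\varepsilon$, so that $\mathbb P(\sigma<\infty)\le\alpha/\varepsilon$. Define the supermartingale

$$U^l_t=\sum_a\min\{X_a(t\wedge\tau_{a,l}),\,y_l\}.$$

On $\{W>1,\sigma=\infty\}$, some $U^l$ exceeds $1/e$.

At most $B$ terms of $U^l$ move in one step. By (8), the martingale part of $U^l$ has total variance at most $2B\alpha y_l$. So the levels $l>m$ contribute probability at most $C\alpha$.

By consequence 2 and (8), the centered increments of $U^l$ over private steps have total variance at most $2\alpha y_l$. The probability that their partial sums reach $0.1$ for some $l$ is also at most $C\alpha$.

Now fix $l\le m$ and a control step $t\le\sigma$. Both $U^l_t$ and $Z_t-U^l_t$ are nonincreasing in $x_0$. Hence $U^l_t=\psi(Z_t)$ for a predictable, nondecreasing, 1-Lipschitz function $\psi$ on $\mathbb R$. Put

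$$s_t=\psi(Z_t\wedge\varepsilon)-\mathbb E_{t-1}\psi(Z_t\wedge\varepsilon),\qquad z_t=Z_t\wedge\varepsilon-\mathbb E_{t-1}(Z_t\wedge\varepsilon),$$

and set both to zero at all other steps. Since $\mathbb E_{t-1}\psi(Z_t\wedge\varepsilon)\le U^l_{t-1}$, we have $U^l_t-U^l_{t-1}\le s_t$ at every control step on $\{\sigma=\infty\}$. It remains to bound the chance that the partial sums of $s_t$ reach $0.2$ for some $l\le m$.

The Lipschitz property gives $|s_t|\le\varepsilon$, $\ |s_t|\le|z_t|+\mathbb E_{t-1}|z_t|$ and $\mathbb E_{t-1}s_t^2\le\mathbb E_{t-1}z_t^2$. Therefore

$$\sum_t(s_t^2+\mathbb E_{t-1}s_t^2)\le Q:=\sum_t(2z_t^2+3\,\mathbb E_{t-1}z_t^2).$$

The variable $Q$ does not depend on $l$. Applying (8) to $Z_{t\wedge\sigma}\wedge\varepsilon$ gives $\sum_t\mathbb Ez_t^2\le2\varepsilon\alpha$. Hence $\mathbb P(Q>\varepsilon^2)\le10\alpha/\varepsilon$.

The partial sums of $s_t$ reach $0.1$ with probability at most $200\varepsilon\alpha$, and at that moment they are below $0.15$. For every $\lambda$, the process $\exp\{\lambda\sum s_t-\frac{\lambda^2}2\sum(s_t^2+\mathbb E_{t-1}s_t^2)\}$ is a supermartingale, because $e^{x-x^2/2}\le1+x+x^2/2$ [Bercu and Touati, 2008]. So a further gain of $0.05$, together with $Q\le\varepsilon^2$, has conditional probability at most $e^{-1/(800\varepsilon^2)}=e^{-2\kappa^2}$.

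Since $me^{-2\kappa^2}\le C$, adding all the terms gives $\mathbb P(W>1)\le11\alpha/\varepsilon+C\alpha\le C\alpha\kappa$. □

### Proof of Theorem 3

Notation introduced in this proof is local to it, and $N$ is assumed large. If $r=0$ we replace it by $1$, leaving $N$ unchanged. In every epoch, each variation that is served gets one visitor and the control gets $r$.

**Setup.** After changing signs if necessary, $F$ gives mass $w>0$ to some interval $[\theta_*,\frac32\theta_*]$ with $\theta_*>0$. From now on $\Lambda$ denotes the likelihood ratio for $F$ conditioned on this interval. The actual likelihood ratio is at least $w\Lambda$.

Take $f_k=\theta_0=0$. The first $\lceil K/2\rceil$ variations are null. The others have effect $\theta_*$ and receive no traffic until the very end.

In an epoch where null variation $a$ is served, $\bar Y_a-\bar Y_0=G_a+G_0/\sqrt r$ with independent standard normals $G_a$ and $G_0$. Substitute $u=\theta r/(1+r)$. Then

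$$\Lambda=\int e^{uS-u^2V/2}\,d\pi(u),$$

where each such epoch adds $G_a+G_0/\sqrt r$ to $S$ and $1+1/r$ to $V$. The probability measure $\pi$ lives on $J=[u_1,u_2]$, with $u_2=\frac32u_1$ and $u_1\in[\theta_*/2,\theta_*]$. So $\log\Lambda$ decreases in $V$, and increases in $S$ with slope at most $u_2$.

The **private noise** of a variation consists of its own $G_a$ in all epochs, and of $G_0$ in its solo runs, when it is served on its own. Let $\mathbb Q_u$ be the law under which these variables have means $u$ and $u/\sqrt r$.

We use one fact about a normal variable $\xi$, which follows from log-concavity of its tail:

$$\text{for }t\ge0,\text{ the law of }\xi-t\text{ given }\xi\ge t\text{ is stochastically smaller than the law of }\xi\text{ given }\xi\ge0.\tag{9}$$

**Lemma 1.** Start a solo run from a state with $\Lambda<L$, and let $\tau$ be the first time that $\Lambda\ge L$. Under $\mathbb Q_u$ with $u\in J$, the time $\tau$ is finite, and it is stochastically largest for $u=u_1$. Moreover $\log(\Lambda_\tau/L)$ has mean at most $C$.

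**Proof.** Under $\mathbb Q_u$ we have $S/V\to u$, and $u'u-u'^2/2\ge c$ for all $u'\in J$. So $\Lambda\to\infty$. The ordering in $u$ holds because $\Lambda$ increases in $S$.

Given the past, the next epoch crosses $L$ exactly when the increment of $S$ exceeds some $t>0$. In that case $\log(\Lambda_\tau/L)$ is at most $u_2$ times the excess over $t$. Now apply (9). □

**Shared runs.** In a shared run, a set of variations is served together for up to $I=\lceil N^{1/10}\rceil$ blocks of $r$ epochs. The control is served even if the set is empty. Let $H_t$ be the sum of $G_0/\sqrt r$ over the first $t$ blocks. It is a standard Gaussian random walk, which the policy reads from the control data. Its contribution to $e^{uS-u^2V/2}$ is

$$\xi^u_t=e^{uH_t-u^2t/2}.$$

The run stops and is **won** at the first $t\le I$ with $\xi^{u_1}_t\ge2$. If there is no such $t$, it is **lost**. Let $\zeta^u$ be the final value of $\xi^u$ if the run is won, and $0$ otherwise. For all $u\in J$,

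$$\mathbb P(\text{lost})\ge\tfrac12,\qquad 1-\delta\le\mathbb E\zeta^u\le1\ \text{ with }\delta=Ce^{-cI},\qquad\mathbb E(\zeta^u)^2\le C.\tag{10}$$

The first bound is Ville's inequality. For the second, $\mathbb E\zeta^u$ is the probability of winning when $H$ has drift $u$, and then $\log\xi^{u_1}$ has drift at least $u_1^2/2$. For the third, on a win

$$\log\xi^u_t=\frac u{u_1}\log\xi^{u_1}_t-\frac{u(u-u_1)t}2\le\tfrac32\log\xi^{u_1}_t,$$

and by (9) the overshoot of $\log\xi^{u_1}$ above $\log2$ has bounded exponential moments.

**The policy.** Put

$$d=\Big\lfloor\frac{\log_2N}{10}\Big\rfloor,\qquad\eta=d^{-1/2},\qquad\Delta=\frac{\log B}{2I2^d},\qquad L(z)=\frac KB\,e^{z\Delta}.$$

Then $\Delta\ge crN^{4/5}$, and $1\le L(z)\le K/\sqrt B$ for $0\le z\le I2^d$.

There are $I$ phases $i=0,\dots,I-1$, each of $d$ rounds. Phase $i$ starts with the bracket $[i2^d,(i+1)2^d]$. A round whose bracket has midpoint $z$ goes as follows.

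1. Select each null variation that has not been retired, independently with probability $\eta$.
2. Give each selected variation a solo run until $\Lambda\ge L(z)$, and retire it if a time limit is exceeded. By Lemma 1, the limit can be chosen from the current state so that it is exceeded with probability at most $1/(10Id)$ under every $\mathbb Q_u$.
3. Give the variations that reached $L(z)$ one shared run.
4. If the run is won, keep the upper half of the bracket. If it is lost, keep the lower half and retire the participants.

Phase $i$ ends with a bracket $[z_i,z_i+1]$. Its **target** is $L_i=L(z_i+\frac12)$. All midpoints are positive integers, and bisection orders them in two ways:

(B1) The midpoint of any round exceeds that of every earlier won round.

(B2) Won rounds of phases $0,\dots,i$ have midpoints at most $z_i$. Lost rounds of phase $i$ have midpoints at least $z_i+1$.

Every participant in a shared run has reached $L(1)$. By Ville's inequality, the expected number of variations that ever do so is at most $K/L(1)=Be^{-\Delta}$. Let the policy halt if a run would have more than $B$ participants. It is then of class $(r,b)$, and it halts in this way with probability at most $e^{-\Delta}$. We analyze the policy without this rule and subtract $e^{-\Delta}$ at the end.

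**Counting at the target.** Let $\mathcal G$ be generated by the control noise of all shared runs, with $rI$ values drawn in advance for each. It determines the wins, the brackets and the targets. Given $\mathcal G$, the paths of the null variations are independent and identically distributed.

Let $\Omega_0\in\mathcal G$ be the event that, in every shared run, all partial sums of $G_0/\sqrt r$ stay below $N^{1/4}$. Then

$$\mathbb P(\Omega_0^c)\le Id\,e^{-\sqrt N/(2I)}\le e^{-N^{1/3}}.$$

Number the rounds $s=1,\dots,Id$, and define the $\mathcal G$-measurable quantities

$$Z_s=\int\prod_{s'\le s}(1-\eta+\eta\zeta^u_{s'})\,d\pi(u),\qquad \Theta_i=\eta\sum_{s\text{ lost in phase }i}Z_{s-1}.$$

**Lemma 2.** On $\Omega_0$, each null variation reaches $L_i$ with conditional probability at least $c\,\Theta_i/L_i$ given $\mathcal G$.

**Proof.** Condition on $\mathcal G$, and fix a lost round $s$ of phase $i$. Let $\tau$ be the first time that $\Lambda\ge L_i$. For a constant $\Gamma$, let $E_s$ be the event that $\tau$ falls in the variation's solo run of round $s$ and $\Lambda_\tau\le\Gamma L_i$. These events are disjoint for different $s$.

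Fix a set $A$ of won rounds before $s$, and suppose that the variation's selection coins up to round $s$ pick exactly $A\cup\{s\}$. We show that then $\mathbb Q_u(E_s)\ge\frac12$.

Consider a round in $A$ with midpoint $z$, entered with $\Lambda<L(z)$. The largest excess of $\log\Lambda$ over $\log L(z)$ during this round is at most the overshoot of the solo run, plus $u_2$ times the largest rise of $S$ in the shared run. By Lemma 1 and the definition of $\Omega_0$, its mean under $\mathbb Q_u$ is at most

$$C+u_2\big(u_2rI+2\sqrt{rI}+N^{1/4}\big)\le CrN^{1/4}.$$

So $\Lambda$ stays below $L(z+\frac12)$ in this round, except with probability $CN^{1/4-4/5}$. By (B1), it then enters its next round below that round's threshold. There are at most $Id$ rounds, so the total exceptional probability is below $0.1$ for large $N$. The time limits cost another $0.1$.

Outside these events, (B2) shows that the variation has not reached $L_i$ before round $s$, and that it passes $L_i$ in the solo run of that round. By Lemma 1, a large $\Gamma$ makes the chance of $\Lambda_\tau>\Gamma L_i$ at most $0.1$. Hence $\mathbb Q_u(E_s)\ge\frac12$.

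On $E_s$, the value of $e^{uS-u^2V/2}$ at $\tau$ is $\prod_{s'\in A}\zeta^u_{s'}$ times the density of $\mathbb Q_u$ for the private noise used so far. Sum over $A$, with weights $\eta^{|A|+1}(1-\eta)^{s-1-|A|}$, and integrate over $u$. This gives

$$\Gamma L_i\,\mathbb P(E_s\mid\mathcal G)\ge\mathbb E(\Lambda_\tau\mathbf 1_{E_s}\mid\mathcal G)\ge\tfrac12\eta Z_{s-1}.$$

Summing over $s$ completes the proof. □

**Lemma 3.** Let $Y_i=Z_{id}$ be the value of $Z$ at the start of phase $i$, so that $Y_0=1$.

(a) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for large $N$, $\ \Theta_i\ge c_\gamma\sqrt d\,Y_i$ with probability at least $1-\gamma$ given the earlier phases.

(b) $\mathbb P(\max_{i<I}Y_i\ge x)\ge c/x$ for $1\le x\le\exp(N^{1/20})$.

**Proof.** Write $Z_s/Z_{s-1}=1+e_s$. Then $e_s=\eta(\bar\zeta_s-1)$, where $\bar\zeta_s$ averages $\zeta^u_s$ over $u$ with predictable weights. By (10), given the past:

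- $e_s\ge-\eta\ge-\frac12$, and $e_s=-\eta$ with probability at least $\frac12$;
- the mean of $e_s$ lies in $[-\delta,0]$, and its second moment is at most $C/d$.

(a) We have $\log(1+e_s)\ge e_s-e_s^2$. Together with Doob's inequality, this shows that the maximum of $\log(Y_i/Z_s)$ over the phase, including its start, has conditional mean at most $C$. So $Z$ stays above $e^{-2C/\gamma}Y_i$ throughout the phase with probability at least $1-\gamma/2$. By Hoeffding's inequality, at least $d/4$ rounds are lost except with probability $e^{-d/8}$. On both events, $\Theta_i\ge\frac14e^{-2C/\gamma}\sqrt d\,Y_i$.

(b) Let $R=Y_{i+1}/Y_i$. Given the earlier phases,

$$1-d\delta\le\mathbb ER\le1,\qquad\mathbb ER^2\le C,\qquad\mathbb E\sqrt R\le(1-\eta^2/16)^d\le1-c.$$

The last bound uses $\sqrt{1+e_s}\le1+e_s/2$ in general and $\sqrt{1-\eta}\le1-\eta/2-\eta^2/8$ on a loss. It implies $\mathbb E(1-R)^+\ge c$, since $(1-R)^+\ge1-\sqrt R$.

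Let $\iota$ be the first $i$ with $Y_i\ge x$, capped at $I-1$. For large $N$,

$$\mathbb EY_\iota\ge1-Id\delta\ge\tfrac34,\qquad\mathbb E(Y_\iota;\,Y_\iota<x)\le\sqrt x\,(1-c)^{I-1}\le\tfrac14.$$

So $\mathbb E(Y_\iota;\,Y_\iota\ge x)\ge\frac12$.

To bound the second moment, let $\phi(y)=y-y^2/(4x)$ on $[0,2x]$ and $\phi(y)=x$ beyond. This function is concave and nondecreasing. For $y<x$ and $y'\ge0$,

$$\phi(y')\le\phi(y)+\phi'(y)(y'-y)-\frac{((y-y')^+)^2}{4x}.$$

Each phase $i<\iota$ therefore lowers the conditional mean of $\phi(Y)$ by at least $cY_i^2/x$. As $\phi\ge0$ and $\phi(1)\le1$, we obtain $\mathbb E\sum_{i<\iota}Y_i^2\le Cx$. Hence

$$\mathbb EY_\iota^2\le1+C\,\mathbb E\sum_{i<\iota}Y_i^2\le Cx.$$

Cauchy–Schwarz now gives $\mathbb P(Y_\iota\ge x)\ge c/x$. □

**Conclusion.** Let $\nu_i$ be the number of null variations that reach $L_i$. Given $\mathcal G$ it is binomial. On $\Omega_0$, Lemma 2 shows that its mean is at least $cK\Theta_i/L_i\ge c\sqrt B\,\Theta_i$. If also $\Theta_i\ge1$, Chebyshev's inequality gives

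$$\mathbb P\big(L_i\nu_i\ge cK\Theta_i\mid\mathcal G\big)\ge1-C/\sqrt B.\tag{11}$$

Put $j_i=\lceil K/(\alpha wL_i)\rceil\le2K/(\alpha wL_i)$. The $\nu_i$ variations just counted all have p-values at most $1/(wL_i)\le\alpha j_i/K$.

For part (i), the policy finishes by choosing the phase $i$ that maximizes $L_i\nu_i$. It gives solo runs to $(j_i-\nu_i)^+$ non-null variations until each has p-value at most $\alpha/K$, and then stops. These runs end by Lemma 1. There are enough non-null variations because $L_i\ge e^{\Delta/2}\ge4/(\alpha w)$.

BH now rejects the $\nu_i$ nulls. The only non-nulls it rejects are those just served, since the others have p-value one. Therefore

$$\mathrm{FDP}\ge\min(1,\nu_i/j_i)\ge\min\Big(1,\ \frac{\alpha w}{2K}\max_iL_i\nu_i\Big).$$

By Lemma 3(b), and Lemma 3(a) with $\gamma=\frac12$ at phase $\iota$, we have $\mathbb P(\max_i\Theta_i\ge c\sqrt d\,x)\ge c/x$. Apply (11) to the phase with the largest $\Theta_i$. The exceptional probabilities $e^{-N^{1/3}}$ and $e^{-\Delta}$ are negligible next to $\exp(-N^{1/20})$. So with $\beta=c\alpha\sqrt d$,

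$$\mathbb P\big(\mathrm{FDP}\ge\min(1,\beta x)\big)\ge c/x\qquad\text{for }1\le x\le\exp(N^{1/20}).$$

For large $N$ we have $1/\beta\le1/\alpha\le\exp(N^{1/20})$, and integration gives $\mathrm{FDR}\ge c\,\ell(\beta)$. Since $\sqrt d\ge c\kappa$ and $\ell$ is concave and nondecreasing, (i) follows.

For part (ii), make every variation null and stop after phase $0$. Let $\gamma=(1-q)/2$. Since $\alpha<1$, the hypothesis $\alpha\kappa\ge C_q$ makes $N$, $d$ and $B$ as large as we need. By Lemma 3(a) and (11), $L_0\nu_0\ge c\,c_\gamma K\sqrt d$ with probability greater than $q$. If $C_q$ is large, this implies $\nu_0\ge j_0$. BH then makes a rejection, and $\mathrm{FDP}=1$. □

### Proof of Corollary 1

Choose $z_q\in(0,1)$ with $\ell(z_q)=q$. By Theorem 1, every $\alpha\le z_q/(C\kappa)$ gives FDR at most $q$. By Theorem 3(ii), no $\alpha\ge C_q/\kappa$ does. Hence $z_q/(C\kappa)\le\alpha_q\le C_q/\kappa$. □
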